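# No-gap second-order conditions for directionally sparse optimal control with singular sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a semilinear parabolic control problem with box constraints, the directional sparsity functional $\|u\|_{L^1(\Omega;L^2(0,T))}$ and no Tikhonov term. Its stationary controls can be singular on a set of positive measure and can jump across infinitely many hypersurfaces. We prove that every local minimizer satisfies a Legendre–Clebsch condition that is averaged over time, while the pointwise condition can fail. Suppose that the singular set has positive upper density at the degenerate zeros of the switching function. Then quadratic growth in the state is equivalent to the coercivity of an explicit quadratic form on the ordinary critical cone, enlarged only by displacements of the switching surfaces, and the optimal constants agree. Without the density condition the necessary conditions remain valid, and a sufficient condition is obtained by adding scalar amplitudes near the degenerate zeros.

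**MSC:** 49K20, 49K27, 49J52

## 1 Introduction

This paper is about local optimality in the problem

$$\text{Minimize}\quad J(u):=F(u)+\mu j(u)\qquad\text{w.r.t. } u\in U_{\rm ad}. \tag{P}$$

Here $\Omega_T:=\Omega\times(0,T)$, $U_{\rm ad}:=\{u\in L^2(\Omega_T)\mid \alpha\le u\le\beta\}$,

$$F(u):=\int_{\Omega_T}L(x,t,y_u)\,d(x,t),\qquad j(u):=\int_\Omega\|u(x,\cdot)\|_{L^2(0,T)}\,dx,$$

and the state $y_u$ solves

$$\partial_ty+Ay+a(\cdot,y)=u\ \text{ in }\Omega_T,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(\cdot,0)=y_0 .$$

The functional $j$ goes back to [12]. It favors controls that act on a small, time-independent part of $\Omega$.

If a Tikhonov term is added to $J$, the second-order theory is complete. It was developed by Casas, Herzog and Wachsmuth [5]. Borchard and Wachsmuth [3] identified the curvature term of [5] as a second subderivative and obtained no-gap conditions for quadratic growth in $L^2(\Omega_T)$. They leave the problem without Tikhonov term open.

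Two approaches to unregularized problems are in use. The first, due to Casas [4], derives quadratic growth in the state from coercivity on an extended critical cone; see [5, Section 5], [7] and the recent papers [6, 10]. These conditions are only sufficient. The second approach [9, 16] gives no-gap conditions by means of second subderivatives in a space of measures; see also [17] for elliptic bang-bang problems. The results of [9, 16] rest on a structural assumption as in [8], which forces the switching set to be a null set and thus excludes singular controls.

For ordinary differential equations, singular controls are governed by the generalized Legendre–Clebsch conditions of Kelley and Goh [11, 13]; see [2] for the relation to quadratic growth. Pointwise conditions of this type for parabolic problems were derived in [15] from oscillating perturbations. We know of no published result of either kind for (P).

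We now describe our main result. Let $\bar u$ be stationary, let $\bar p:=-F'(\bar u)$, and write $F''(\bar u)h^2=\int_{\Omega_T}c\,z_h^2$, where $z_h$ is the linearized state. Denote the norm and the inner product of $L^2(0,T)$ by $\|\cdot\|$ and $(\cdot,\cdot)$. The switching function is $\sigma(x):=\|\bar p(x)\|-\mu$, and $e:=\bar p/\|\bar p\|$ is the time profile of $\bar p$.

The zero set of $\sigma$ consists of a regular part $\Gamma$, where $\nabla\sigma\neq0$, and a degenerate part $N$. Across $\Gamma$ the control jumps from $0$ to the largest feasible multiple $\ell e$ of $e$. The singular set $S$ consists of those zeros at which $0<\|\bar u(x)\|<\ell(x)$.

Assume that $S$ has positive upper Lebesgue density at each point of $N$. We prove in Theorem 5.3 that $J$ grows quadratically in $\|y_u-y_{\bar u}\|_{L^2(\Omega_T)}$ near $\bar u$ if and only if, for some $\gamma>0$,

$$\int_{\Omega_T}c\,z_h^2\,d(x,t)+\int_{\{\|\bar u\|>0\}}\frac{\mu}{\|\bar u\|}\Big(\|v\|^2-\frac{(\bar u,v)^2}{\|\bar u\|^2}\Big)dx+\int_\Gamma\frac{|\nabla\sigma|}{\ell}\,\theta^2\,d\mathcal H^{d-1}\ \ge\ \gamma\,\|z_h\|_{L^2(\Omega_T)}^2$$

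for all $h=v+\theta e\,\mathcal H^{d-1}|_\Gamma$ with $v$ in the ordinary critical cone and $\theta\in C_c(\Gamma)$. The set $S$ need not be open or smooth, and infinitely many components of $\Gamma$ may accumulate at it.

Three further points belong to the result. First, every local minimizer satisfies

$$\int_0^Tc(x,t)\,\bar u(x,t)^2\,dt\ge0\qquad\text{for a.a. }x\in S, \tag{1.1}$$

with no assumption on $\sigma$. The averaging in time is specific to directional sparsity: quadratic growth is compatible with $c<0$ on the whole singular set during a time interval (Example 5.4). Second, the best constant $\gamma$ above is the exact growth constant. Third, a sufficient condition holds at every stationary point once the directions $\omega(x)e(x,t)$ with $\omega$ supported near $N$ are added (Theorem 5.2). For the equivalence, the density condition cannot simply be omitted (Example 5.5).

We follow [3, 9] in studying the second subderivative of $G:=\mu j+\delta_{U_{\rm ad}}$, but we do so in the Hilbert space $X$ with norm $\|z_h\|_{L^2(\Omega_T)}$. The abstract sufficient condition of [3] requires $F''(\bar u)$ to be weakly lower semicontinuous, which in $X$ means $c\ge0$. We replace this requirement by the following observation. A sequence of directions with bounded second-order difference quotients can lose compactness in $X$ only through states of the form $\zeta_k(x)e(x,t)$ that concentrate on $N$. This explains the weight in (1.1).

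Section 2 fixes the setting. The second subderivative is computed in Section 3, and the loss of compactness is analyzed in Section 4. Section 5 contains the optimality conditions and two examples.

## 2 Setting and first-order structure

We put $H:=L^2(0,T)$ and regard functions on $\Omega_T$ as maps $\Omega\to H$. The symbols $\|\cdot\|$ and $(\cdot,\cdot)$ without index refer to $H$, so that $(\psi,e)$ is a function of $x$. We write $1_B$ for the characteristic function of $B$, $\tau_k\searrow0$ for a positive null sequence, and $C$ for a generic constant.

**Assumption 2.1 (Standing Assumptions).**

1. $\Omega\subset\mathbb R^d$, $d\le3$, is a bounded domain of class $C^2$. Further, $T,\mu>0$, $\alpha<0<\beta$ and $y_0\in L^\infty(\Omega)$. We have $Ay=-\operatorname{div}(M\nabla y)$ with a Lipschitz continuous, symmetric, uniformly positive definite matrix $M(x)$.
2. $a,L\colon\Omega_T\times\mathbb R\to\mathbb R$ are Carathéodory functions of class $C^2$ in $y$. The functions $a,a_y,L,L_y$ are bounded at $y=0$, $a_y$ is bounded from below, and $a_{yy},L_{yy}$ are continuous on $\overline{\Omega_T}\times\mathbb R$.
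3. $\bar u\in U_{\rm ad}$ is stationary, i.e., the functional $D$ in (2.3) is nonnegative.

The states $y_u$, $u\in U_{\rm ad}$, are then uniformly bounded, and $\bar y:=y_{\bar u}$ is continuous in $\Omega_T$. We set $b:=\min\{-\alpha,\beta\}$.

### 2.1 The space of directions

Let $\bar a:=a_y(\cdot,\bar y)$, $\mathcal L:=\partial_t+A+\bar a$ and $\mathcal L^*:=-\partial_t+A+\bar a$. The operator $\mathcal L^*$ is an isomorphism from

$$W:=\{\psi\in L^2(0,T;H^2(\Omega)\cap H_0^1(\Omega))\cap H^1(0,T;L^2(\Omega))\mid\psi(\cdot,T)=0\}$$

onto $L^2(\Omega_T)$. We use the norm $\|\psi\|_W:=\|\mathcal L^*\psi\|_{L^2(\Omega_T)}$ and put $X:=W^*$. For $h\in X$, define $z_h\in L^2(\Omega_T)$ by $\int_{\Omega_T}z_h\,\mathcal L^*\psi=\langle h,\psi\rangle$ for all $\psi\in W$. Then $\|h\|_X=\|z_h\|_{L^2(\Omega_T)}$. The space $L^2(\Omega_T)$ embeds injectively into $X$, and for $h\in L^2(\Omega_T)$ the function $z_h$ is the usual linearized state.

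Since $d\le3$, the Aubin–Lions lemma shows that $W$ embeds compactly into $L^2(0,T;H^1(\Omega))$ and into $L^2(0,T;C(\bar\Omega))\subset C(\bar\Omega;H)$. By duality,

$$\text{bounded subsets of }L^1(\Omega;H)\text{ are relatively compact in }X. \tag{2.1}$$

Moreover, $H^2(\Omega)$ is a Banach algebra contained in $C(\bar\Omega)$. Therefore

$$\|(\psi_1,\psi_2)\|_{H^2(\Omega)}\le C\|\psi_1\|_W\|\psi_2\|_W,\qquad\|f\psi\|_W\le C\|f\|_{H^2(\Omega)}\|\psi\|_W. \tag{2.2}$$

Let $\bar p\in W$ solve $\mathcal L^*\bar p=-L_y(\cdot,\bar y)$. The right-hand side is bounded. Hence $\bar p\in W_q^{2,1}(\Omega_T)$ for all $q<\infty$, and $\bar p,\nabla\bar p$ are continuous on $\overline{\Omega_T}$; see [14, Theorem IV.9.1, Lemma II.3.3]. We define

$$c:=L_{yy}(\cdot,\bar y)+\bar p\,a_{yy}(\cdot,\bar y),\qquad F''(\bar u)h^2:=\int_{\Omega_T}c\,z_h^2\,d(x,t)\quad(h\in X).$$

The function $c$ is bounded and continuous in $\Omega_T$. Extending $G$ by $+\infty$ to $X$, we set

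$$D(u):=G(u)-G(\bar u)-\langle u-\bar u,\bar p\rangle. \tag{2.3}$$

Expansions like the following one are well known; cf. [4, 7].

**Lemma 2.2.** *On $U_{\rm ad}$, the quantities $\|y_u-\bar y\|_{L^2(\Omega_T)}$ and $\|u-\bar u\|_X$ are bounded by constant multiples of each other. As they tend to zero, their quotient tends to one, and*

$$J(u)-J(\bar u)=D(u)+\tfrac12F''(\bar u)(u-\bar u)^2+o(\|u-\bar u\|_X^2).$$

*Proof.* Let $y:=y_u-\bar y$, $z:=z_{u-\bar u}$ and $a_u:=\int_0^1a_y(\cdot,\bar y+sy)\,ds$. Then $(\partial_t+A+a_u)y=u-\bar u$ and $|a_u-\bar a|\le C|y|$. We have

$$(\partial_t+A+a_u)(y-z)=(\bar a-a_u)z,\qquad \mathcal L(y-z)=(\bar a-a_u)y,$$

so the energy estimate gives

$$\|y-z\|_{L^2(\Omega_T)}\le C\|y\|_{L^\infty(\Omega_T)}\min\{\|y\|_{L^2(\Omega_T)},\|z\|_{L^2(\Omega_T)}\}.$$

This proves the first claim. The functions $y$ are bounded in $W_q^{2,1}(\Omega_T)$ for every $q<\infty$, hence relatively compact in $C(\overline{\Omega_T})$. Thus $y\to0$ in $L^2$ implies $y\to0$ uniformly, which proves the second claim. Finally,

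$$\int_{\Omega_T}L_y(\cdot,\bar y)\,y=-\int_{\Omega_T}\bar p\,\mathcal Ly=-\langle u-\bar u,\bar p\rangle+\int_{\Omega_T}\bar p\,(a_u-\bar a)\,y .$$

Taylor expansion of $L$ and $a$ now yields $F(u)-F(\bar u)=-\langle u-\bar u,\bar p\rangle+\frac12\int_{\Omega_T}cy^2+o(\|y\|^2_{L^2(\Omega_T)})$. By the above estimate, $y$ can be replaced by $z$. ∎

The proof did not use stationarity. Since $D$ is convex, the lemma shows that every local minimizer in $L^2(\Omega_T)$ is stationary.

### 2.2 Structure of stationary controls

Let $K:=\{u\in H\mid\alpha\le u\le\beta\}$, let $P_K$ be the projection onto $K$, and let $g:=\mu\|\cdot\|+\delta_K$. Stationarity means $\bar u(x)\in\partial g^*(\bar p(x))$ for a.a. $x$. We have $D(u)=\int_\Omega D_x(u(x))\,dx$, where

$$D_x(u):=g(u)-g(\bar u(x))-(\bar p(x),u-\bar u(x))\ge0\qquad(u\in H).$$

For $\eta\in L^\infty(0,T)$ with $\|\eta\|=1$, put $\ell(\eta):=\max\{m\ge0\mid m\eta\in K\}>0$.

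**Lemma 2.3.** *For such $\eta$ and $r>0$, there are numbers $s(\eta,r)>0$ with the following properties.*

1. *The set $\partial g^*(r\eta)$ equals $\{0\}$ if $r<\mu$, and $[0,\ell(\eta)]\,\eta$ if $r=\mu$. If $r>\mu$, its only element is $P_K(s\eta)$ with $s=s(\eta,r)$, and $\|P_K(s\eta)\|=\mu s/r$.*
2. *The function $s(\eta,\cdot)$ is continuous, nondecreasing, and equal to $\ell(\eta)$ on $(0,\mu]$.*
3. *If $r,\|\eta\|_{L^\infty},\|\eta'\|_{L^\infty}\le R$, then $|s(\eta,r)-s(\eta',r)|\le C_R\|\eta-\eta'\|_{L^\infty}$.*

*Proof.* Define

$$\Psi(\eta,\lambda):=\int_0^T(\eta_+^2-\lambda\beta^2)_++(\eta_-^2-\lambda\alpha^2)_+\,dt ,$$

so that $\|P_K(s\eta)\|^2/s^2=1-\Psi(\eta,s^{-2})$. On $[0,\ell(\eta)^{-2}]$ the function $\Psi(\eta,\cdot)$ is continuous and decreases strictly from $1$ to $0$. We put

$$\lambda(\eta,r):=\min\{\lambda\ge0\mid\Psi(\eta,\lambda)\le(1-\mu^2/r^2)_+\},\qquad s(\eta,r):=\lambda(\eta,r)^{-1/2}.$$

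Then 2 holds.

For 3, let $\varepsilon:=\|\eta-\eta'\|_{L^\infty}$. Comparing integrands gives $\Psi(\eta',\lambda+2R\varepsilon/b^2)\le\Psi(\eta,\lambda)$. By symmetry, $|\lambda(\eta,r)-\lambda(\eta',r)|\le2R\varepsilon/b^2$. Since $1-\Psi(\eta,\lambda)\le\lambda T\max\{\alpha^2,\beta^2\}$, the numbers $\lambda(\eta,r)$ are bounded away from zero for $r\le R$. This proves 3.

The set $\partial g^*(r\eta)$ consists of the maximizers of $r(\eta,u)-\mu\|u\|$ over $K$. For $r\le\mu$, claim 1 follows from the Cauchy–Schwarz inequality. For $r>\mu$ the maximum is attained and positive. A maximizer $u$ is therefore nonzero, and $r\eta-\mu u/\|u\|$ is normal to $K$ at $u$. This means $u=P_K(s\eta)$ with $s:=r\|u\|/\mu$. Hence $\Psi(\eta,s^{-2})=1-\mu^2/r^2$, i.e., $s=s(\eta,r)$. ∎

We set $r(x):=\|\bar p(x)\|$, $\sigma:=r-\mu$ and $O:=\{r>\mu/2\}$. The open set $O$ is relatively compact in $\Omega$, and $\sigma\in C^1(O)$. Choose a smooth function $\varrho$ with $\varrho(s)=s^{-1/2}$ for $s\ge\mu^2/4$, and let $e:=\varrho(r^2)\,\bar p$. Since $r^2\in H^2(\Omega)\cap C^1(\bar\Omega)$, (2.2) gives

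$$e\in W,\qquad e,\nabla e\in C(\overline{\Omega_T}),\qquad e=\bar p/\|\bar p\|\ \text{ on }O.$$

For $x\in O$ we write $\ell(x):=\ell(e(x))$, and we introduce

$$\Gamma:=\{\sigma=0,\ \nabla\sigma\ne0\},\qquad N:=\{\sigma=0,\ \nabla\sigma=0\},\qquad S:=\{\sigma=0,\ 0<\|\bar u\|<\ell\}.$$

The set $N$ is compact. The set $\Gamma$ is a $C^1$ hypersurface, hence a Lebesgue null set.

By Lemma 2.3, the functions $\ell$ and $s(e(\cdot),r(\cdot))$ are continuous on $O$. After a modification on a null set, we have $\bar u=0$ on $\{\sigma<0\}$, $\bar u=\|\bar u\|e$ on $\{\sigma=0\}$, and $\bar u=P_K(s(e,r)e)$ on $\{\sigma>0\}$. By compactness,

$$\sup\{\|\bar u(x)-\ell(x)e(x)\|\mid0<\sigma(x)\le\delta\}\to0\qquad\text{as }\delta\to0. \tag{2.4}$$

**Definition 2.4 (Thick Sets).** A measurable set $Z\subset O$ is *thick* if $\limsup_{\rho\to0}\rho^{-d}|Z\cap B_\rho(x)|>0$ for every $x\in N$.

Every neighborhood of $N$ in $O$ is thick. The singular set $S$ is thick, for example, if $N$ is the closure of a Lipschitz domain and $|N\setminus S|=0$.

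### 2.3 Critical directions

The critical cone $C_{\bar u}$ consists of all $v\in L^2(\Omega_T)$ with

$$v\ge0\text{ on }\{\bar u=\alpha\},\qquad v\le0\text{ on }\{\bar u=\beta\},\qquad\mu j'(\bar u;v)-\langle v,\bar p\rangle=0.$$

Under the sign conditions, the last expression is the integral over $\Omega$ of a nonnegative function. Thus the convex cone $C_{\bar u}$ is described by separate conditions on each $v(x)$. In particular, it is stable under multiplication by bounded nonnegative functions of $x$. Where $\sigma(x)=0$ and $\bar u(x)\ne0$, only the sign conditions remain, and on $S$ there is no condition. Let

$$Q_0(v):=\int_{\{\|\bar u\|>0\}}\frac{\mu}{\|\bar u\|}\Big(\|v\|^2-\frac{(\bar u,v)^2}{\|\bar u\|^2}\Big)dx\in[0,\infty].$$

The following result applies because $\bar p$ is bounded.

**Theorem 2.5 ([3, Section 3.3]).** *Let $\tau_k\searrow0$.*

1. *If $v_k\rightharpoonup v$ in $L^2(\Omega_T)$, then $\liminf_k2\tau_k^{-2}D(\bar u+\tau_kv_k)\ge Q_0(v)+\delta_{C_{\bar u}}(v)$.*
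2. *For $v\in C_{\bar u}$, there are $v_k\to v$ in $L^2(\Omega_T)$ with $2\tau_k^{-2}D(\bar u+\tau_kv_k)\to Q_0(v)$.*

For $\theta\in C_c(\Gamma)$, define $\theta e_\Gamma\in X$ by $\langle\theta e_\Gamma,\psi\rangle:=\int_\Gamma\theta\,(e,\psi)\,d\mathcal H^{d-1}$. We put

$$\mathcal K:=\{v+\theta e_\Gamma\mid v\in C_{\bar u},\ \theta\in C_c(\Gamma)\},\qquad Q_\Gamma(\theta):=\int_\Gamma\frac{|\nabla\sigma|}{\ell}\,\theta^2\,d\mathcal H^{d-1}.$$

An element of $\mathcal K$ determines $v$ and $\theta$ uniquely. We define $Q(v+\theta e_\Gamma):=Q_0(v)+Q_\Gamma(\theta)$, and $Q:=\infty$ on $X\setminus\mathcal K$. For measurable $Z\subset O$, let

$$Q_Z(h):=\inf_{\omega\in L^2(Z)}Q(h-\omega e),\qquad\gamma_Z:=\inf\{F''(\bar u)h^2+Q_Z(h)\mid\|h\|_X=1\}\in(-\infty,\infty],$$

where $\omega$ is extended by zero. If $\omega\in L^2(S)$, adding $\omega e$ to $v$ changes neither criticality nor $Q_0$. Hence $Q_S=Q$, and we write $\bar\gamma:=\gamma_S$.

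The functionals $Q_Z$ are convex, nonnegative and positively homogeneous of degree two. Their lower semicontinuous hulls in $X$ are denoted by $\overline Q_Z$, and $\overline Q:=\overline Q_S$. Since $F''(\bar u)$ is continuous on $X$,

$$F''(\bar u)h^2+\overline Q_Z(h)\ge\gamma\|h\|_X^2\qquad\text{for all }h\in X\text{ and all real }\gamma\le\gamma_Z. \tag{2.5}$$

## 3 Second subderivative of the sparsity functional

The weak second subderivative of $G$ in $X$ is

$$G''(\bar u,\bar p;h):=\inf\Big\{\liminf_{k\to\infty}2\tau_k^{-2}D(\bar u+\tau_kv_k)\ \Big|\ \tau_k\searrow0,\ v_k\rightharpoonup h\text{ in }X\Big\}.$$

We bound it from above by $\overline Q$, and from below by $\overline Q_Z$ for every thick set $Z$.

### 3.1 Estimates for fixed $x$

For $x\in O$ and $w\in H$, we write $w^\perp:=w-(w,e(x))e(x)$. The first lemma shows that $D$ controls this component in $L^2$, uniformly up to the zero set of $\sigma$.

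**Lemma 3.1.** *There is a constant $C$ such that, for all $x\in\Omega$, $u\in K$ and $w:=u-\bar u(x)$,*

$$\begin{aligned}
&\text{(a)}\quad\|w^\perp\|^2\le C\,D_x(u)&&\text{if }x\in O,\\
&\text{(b)}\quad\sigma(x)^2\|w\|^2\le C\,D_x(u)&&\text{if }\sigma(x)>0,\\
&\text{(c)}\quad|\sigma(x)|\,\|w\|\le D_x(u)&&\text{if }\sigma(x)<0,\\
&\text{(d)}\quad\mu\|w^\perp\|^2\le2\|u\|\,D_x(u)&&\text{if }\sigma(x)=0.
\end{aligned}$$

*Proof.* We omit the argument $x$. Every unit vector $\eta\in H$ satisfies

$$\|u-(u,\eta)\eta\|^2\le2\|u\|\big(\|u\|-|(u,\eta)|\big). \tag{3.1}$$

Let $\sigma\le0$. Then $D_x(u)=\mu\|u\|-(\bar p,u)$, which gives (c). On $O$ we also have $w^\perp=u^\perp$ and $D_x(u)\ge\mu(\|u\|-|(u,e)|)$. Thus (3.1) and the boundedness of $K$ give (a) and (d).

Let $\sigma>0$. Put $\hat u:=\bar u/\|\bar u\|$ and $\xi:=\bar p-\mu\hat u$. By Lemma 2.3, $\xi=r\,(e-P_K(se)/s)$. Hence $|\xi|\le|\bar p|\le C$ pointwise, $\bar u=\beta$ where $\xi>0$, and $\bar u=\alpha$ where $\xi<0$. It follows that

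$$\|\xi\|^2\le C\|\xi\|_{L^1(0,T)}\le C\,(\xi,\hat u),\qquad D_x(u)=\mu\big(\|u\|-(u,\hat u)\big)+|(\xi,w)|.$$

Write $w=m\hat u+w'$ with $w'\perp\hat u$. Then $|m|\le C$, and $\|w'\|^2\le CD_x(u)$ by (3.1). Consequently,

$$m^2\|\xi\|^2\le C|m|\,|(\xi,w-w')|\le CD_x(u)+C|m|\,\|\xi\|\,\|w'\|.$$

Young's inequality yields $m^2\|\xi\|^2\le CD_x(u)$. Now (a) follows from $w=\frac m\mu\bar p-\frac m\mu\xi+w'$, and (b) follows from $\sigma\le\|\xi\|\le C$. ∎

### 3.2 The regular part of the switching set

Let $f\in C(\bar\Omega)$ vanish in a neighborhood of $N$, and consider the layer

$$\Lambda_\tau:=\{\sigma\,(\sigma+\tau f)<0\}.$$

The set $\{\sigma=0\}\cap\operatorname{supp}f$ is a compact subset of $\Gamma$, near which $\sigma$ can be used as a local coordinate. Substituting $\sigma=\tau s$ and using dominated convergence, we find $|\Lambda_\tau|\le C\tau$ for small $\tau$ and, for $\rho\in C(O)$,

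$$\frac1\tau\int_{\Lambda_\tau}\rho\operatorname{sgn}f\,dx\to\int_\Gamma\frac{\rho f}{|\nabla\sigma|}\,d\mathcal H^{d-1},\qquad\frac2{\tau^2}\int_{\Lambda_\tau}\rho\,|\sigma|\,dx\to\int_\Gamma\frac{\rho f^2}{|\nabla\sigma|}\,d\mathcal H^{d-1} \tag{3.2}$$

as $\tau\to0$. We first use these layers to construct recovery sequences.

**Lemma 3.2.** *Let $Q(h)<\infty$ and $\tau_k\searrow0$. There are $u_k\in U_{\rm ad}$ with $u_k\to\bar u$ in $L^2(\Omega_T)$, $(u_k-\bar u)/\tau_k\to h$ in $X$, and $\limsup_k2\tau_k^{-2}D(u_k)\le Q(h)$.*

*Proof.* Let $h=v+\theta e_\Gamma$, and take $v_k$ from Theorem 2.5(2). Extend $\theta|\nabla\sigma|/\ell$ from $\Gamma$ to a function $f\in C(\bar\Omega)$ that vanishes near $N$. For large $k$, define $u_k\in U_{\rm ad}$ by

$$u_k:=\begin{cases}\ell e&\text{on }\Lambda_{\tau_k}\cap\{\sigma<0\},\\0&\text{on }\Lambda_{\tau_k}\cap\{\sigma>0\},\\\bar u+\tau_kv_k&\text{on }\Omega\setminus\Lambda_{\tau_k}.\end{cases}$$

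Since $|\Lambda_{\tau_k}|\to0$, we have $u_k\to\bar u$ and $1_{\Omega\setminus\Lambda_{\tau_k}}v_k\to v$ in $L^2(\Omega_T)$. The complement of the layer contributes at most $Q_0(v)+o(1)$ to $2\tau_k^{-2}D(u_k)$, because $D_x\ge0$.

We have $D_x(\ell e)=\ell|\sigma|$ for $\sigma<0$, and $D_x(0)=(\bar p,\bar u)-\mu\|\bar u\|\le\sigma\|\bar u\|$ for $\sigma>0$. Thus (2.4) gives, uniformly on $\Lambda_{\tau_k}$,

$$u_k-\bar u=\operatorname{sgn}(f)\,\ell e+o(1),\qquad D_x(u_k)\le(\ell+o(1))\,|\sigma|.$$

By (3.2), the layer contributes at most $Q_\Gamma(\theta)+o(1)$. The functions $1_{\Lambda_{\tau_k}}(u_k-\bar u)/\tau_k$ are bounded in $L^1(\Omega;H)$. They converge weakly in $X$ to $\theta e_\Gamma$, by (3.2) with $\rho=\ell\,(e,\psi)$, $\psi\in W$. By (2.1), the convergence is strong. ∎

The next lemma shows that moving the jump is the cheapest way to concentrate a variation at $\Gamma$. This needs proof, since $s(\eta,\cdot)$ can have infinite slope at $r=\mu$.

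**Lemma 3.3.** *Let $f\in C(\bar\Omega)$ vanish near $N$. For $x\in O$, put*

$$\Theta_\tau^f(x):=\frac2{\tau^2}\sup_{u\in K}\big[\tau f(x)\,(u-\bar u(x),e(x))-D_x(u)\big]\ge0.$$

*Then*

$$\lim_{\delta\to0}\ \limsup_{\tau\to0}\int_{\{0<|\sigma|<\delta\}}\Theta_\tau^f\,dx\le\int_\Gamma\frac{\ell f^2}{|\nabla\sigma|}\,d\mathcal H^{d-1}<\infty.$$

*Proof.* Let $\phi(\eta,r):=(P_K(s(\eta,r)\eta),\eta)-\ell(\eta)$. By Lemma 2.3, $\phi$ is continuous and nondecreasing in $r$, vanishes for $r\le\mu$, and is Lipschitz continuous in $\eta\in L^\infty(0,T)$, uniformly on bounded sets. Hence $\bar\phi(x):=\phi(e(x),r(x))$ is nonnegative and continuous on $O$, and

$$\varepsilon(\delta):=\sup_{\{|\sigma|\le2\delta\}}\bar\phi\to0\qquad\text{as }\delta\to0.$$

The convex function $r\mapsto g^*(r\eta)$ has the derivative $\ell(\eta)1_{\{r>\mu\}}+\phi(\eta,r)$ for $r\ne\mu$. Also,

$$\Theta_\tau^f=2\tau^{-2}\big[g^*((r+\tau f)e)-g^*(re)-\tau f\,(\bar u,e)\big].$$

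Let $\delta,\tau$ be small and $\tau':=\tau\|f\|_{L^\infty}$. On $\{0<|\sigma|<\delta\}$ we obtain

$$\Theta_\tau^f\le\frac2{\tau^2}\,1_{\Lambda_\tau}\,\ell\,(\tau|f|-|\sigma|)+\frac{2|f|}{\tau}\big[\phi(e,r+\tau')-\phi(e,r-\tau')\big]. \tag{3.3}$$

By (3.2), the integral of the first term tends to $\int_\Gamma\ell f^2/|\nabla\sigma|\,d\mathcal H^{d-1}$.

For the second term, cover $\{\sigma=0\}\cap\operatorname{supp}f$ by finitely many open balls $B$ such that the doubled ball $2B$ lies in $O$ and $\partial_{\mathbf n}\sigma\ge c_0>0$ on $2B$, for some unit vector $\mathbf n$ depending on $B$. For small $\delta$, the same balls cover $\{|\sigma|\le\delta\}\cap\operatorname{supp}f$.

For $x\in B$, let $x^\pm:=x\pm\tau'\mathbf n/c_0$. Then $r(x^+)\ge r(x)+\tau'$, $r(x^-)\le r(x)-\tau'$ and $\|e(x^\pm)-e(x)\|_{L^\infty(0,T)}\le C\tau$. The bracket in (3.3), which is nonnegative, is therefore at most

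$$\bar\phi(x^+)-\bar\phi(x^-)+C\tau.$$

Each line parallel to $\mathbf n$ meets $B\cap\{|\sigma|<\delta\}$ in an interval of length at most $2\delta/c_0$. The integral of $\bar\phi(x^+)-\bar\phi(x^-)$ over such an interval telescopes, and for small $\tau$ it is at most $2\tau'\varepsilon(\delta)/c_0$. So the second term in (3.3) has integral at most $C(\varepsilon(\delta)+\delta)$, with $C$ independent of $\delta$ and $\tau$. ∎

### 3.3 The lower bound

Near $N$ we use Hedberg's spectral synthesis theorem [1, Theorem 9.1.3], in the following form for $d\le3$. Let $N\subset\mathbb R^d$ be closed. Let $f\in H^2(\mathbb R^d)$ satisfy $f=0$ on $N$ and $\nabla f=0$ quasi everywhere on $N$, with respect to the $H^1$-capacity. Then, for each $\varepsilon>0$ and each compact set disjoint from $N$, there is $\chi\in C_c^\infty(\mathbb R^d\setminus N)$ with $0\le\chi\le1$, $\chi=1$ on that compact set, and $\|f-\chi f\|_{H^2}<\varepsilon$.

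**Lemma 3.4.** *Let $Z$ be thick, and let $f\in H^2(\Omega)$ vanish a.e. on $Z$. Then $f=0$ on $N$. Moreover, there are smooth functions $0\le\chi_n\le1$ that vanish near $N$, equal $1$ on $\{x\in\bar\Omega\mid\operatorname{dist}(x,N)\ge1/n\}$, and satisfy $\chi_nf\to f$ in $H^2(\Omega)$.*

*Proof.* Extend $f$ to $H^2(\mathbb R^d)$. By continuity, $f=0$ on $N$. Further, $\nabla f=0$ a.e. on $Z$. Quasi every point is a Lebesgue point of the quasi-continuous representative of $\nabla f\in H^1$; see [1, Theorem 6.2.1]. If $x\in N$ is such a point, then

$$|\nabla f(x)|\,\rho^{-d}|Z\cap B_\rho(x)|\le\rho^{-d}\int_{B_\rho(x)}|\nabla f-\nabla f(x)|\to0\qquad\text{as }\rho\to0 .$$

Thickness gives $\nabla f(x)=0$, and Hedberg's theorem applies. ∎

We prove the lower bound by convex duality, a route to second subderivatives also taken in [18].

**Lemma 3.5.** *Let $Z$ be thick, $\tau_k\searrow0$ and $v_k\rightharpoonup h$ in $X$. Then*

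$$\liminf_{k\to\infty}2\tau_k^{-2}D(\bar u+\tau_kv_k)\ge\overline Q_Z(h).$$

*Proof.* *Step 1: Subsequences.* We may assume that the left-hand side is a finite limit $E$ and that $u_k:=\bar u+\tau_kv_k\in U_{\rm ad}$. Put $E_k(x):=2\tau_k^{-2}D_x(u_k(x))$. The sequence $(u_k)$ is bounded in $L^2(\Omega_T)$ and tends to $\bar u$ in $X$, so $u_k\rightharpoonup\bar u$ in $L^2(\Omega_T)$. By Lemma 3.1(a), (b) and a diagonal argument, we may also assume

$$w_k:=1_Ov_k^\perp\rightharpoonup w,\qquad1_{\{\sigma\ge\delta\}}v_k\rightharpoonup v^\delta\quad\text{for all }\delta>0,$$

both in $L^2(\Omega_T)$.

*Step 2: Test functions.* The Fenchel–Moreau theorem gives

$$\overline Q_Z(h)=\sup_{\psi\in W}\big[2\langle h,\psi\rangle-q(\psi)\big],\qquad q(\psi):=\sup_{\tilde h\in X}\big[2\langle\tilde h,\psi\rangle-Q_Z(\tilde h)\big].$$

Fix $\psi\in W$ with $q(\psi)<\infty$. We have to show $2\langle h,\psi\rangle-E\le q(\psi)$.

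Let $f:=(\psi,e)\in H^2(\Omega)$. Since $Q_Z(\omega e)=0$ for all $\omega\in L^2(Z)$, we have $f=0$ a.e. on $Z$. Take $\chi_n$ from Lemma 3.4, with $n$ so large that $\chi_n=1$ on $\Omega\setminus O$. By (2.2),

$$\psi_n:=\psi-(1-\chi_n)fe\to\psi\quad\text{in }W.$$

On $O$ we have

$$(v_k,\psi_n)=(w_k,\psi)+\chi_nf\,(v_k,e)=\chi_n(v_k,\psi)+(1-\chi_n)(w_k,\psi). \tag{3.4}$$

For fixed $n$ and measurable $B\subset\Omega$, let

$$I(B):=\limsup_{k\to\infty}\int_B2(v_k,\psi_n)-E_k\,dx.$$

Then $I(\Omega)=2\langle h,\psi_n\rangle-E$, and $I$ is subadditive on disjoint sets. We fix a small $\delta>0$ and split $\Omega$, up to the null set $\Gamma$, into four parts.

*Step 3: The set $\{\sigma\le-\delta\}$.* By Lemma 3.1(c), the integral of $\|v_k\|$ over this set is at most $C\tau_k/\delta$. Since $\psi_n\in C(\bar\Omega;H)$, we get $I(\{\sigma\le-\delta\})\le0$.

*Step 4: The set $\{\sigma\ge\delta\}$.* Theorem 2.5(1) shows that $v^\delta\in C_{\bar u}$ and

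$$\liminf_k\int_{\{\sigma\ge\delta\}}E_k\,dx\ge Q_0(v^\delta)\ge Q_0(\chi_nv^\delta).$$

With the second form of (3.4),

$$I(\{\sigma\ge\delta\})\le2\langle\chi_nv^\delta,\psi\rangle-Q_0(\chi_nv^\delta)+\varepsilon_n,\qquad\varepsilon_n:=2\int_{\{\sigma>0\}}(1-\chi_n)\,|(w,\psi)|\,dx.$$

Here $\varepsilon_n\to0$, because $\chi_n\to1$ pointwise outside $N$.

*Step 5: The set $\{0<|\sigma|<\delta\}$.* By the first form of (3.4), the integrand is at most $2(w_k,\psi)+\Theta_{\tau_k}^{\chi_nf}$. Let $\theta:=\ell\chi_nf/|\nabla\sigma|\in C_c(\Gamma)$. Since $\chi_n^2\le2\chi_n-\chi_n^2$,

$$\int_\Gamma\frac{\ell\,(\chi_nf)^2}{|\nabla\sigma|}\,d\mathcal H^{d-1}\le2\langle\theta e_\Gamma,\psi\rangle-Q_\Gamma(\theta).$$

Lemma 3.3 and $|\{0<|\sigma|<\delta\}|\to0$ now give

$$I(\{0<|\sigma|<\delta\})\le2\langle\theta e_\Gamma,\psi\rangle-Q_\Gamma(\theta)+\varepsilon_n'(\delta),$$

where $\varepsilon_n'(\delta)\to0$ as $\delta\to0$ for fixed $n$.

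*Step 6: The set $N$.* Here $(v_k,\psi_n)=(w_k,\psi)$. Lemma 3.1(d) reads $\mu\|w_k\|^2\le\|u_k\|E_k$. By Young's inequality,

$$2(w_k,\psi)-E_k\le\|u_k\|\,\|\psi\|^2/\mu.$$

On $N$ we have $\|u_k\|=(u_k,e)+D_x(u_k)/\mu$. Since $u_k\rightharpoonup\bar u$, $D(u_k)\to0$ and $\|\psi(\cdot)\|$ is bounded,

$$I(N)\le\frac1\mu\int_N\|\bar u\|\,\|\psi\|^2\,dx.$$

We bound this integral by testing with critical directions. Let $\psi^R$ be the pointwise truncation of $\psi$ to $[-R,R]$, and put

$$\tilde v^R:=1_N\frac{\|\bar u\|}\mu\Big(\psi^R-\frac Rb\,\bar u\Big).$$

This function satisfies the sign conditions and vanishes where $\bar u(x)=0$, so $\tilde v^R\in C_{\bar u}$. On $N$ we have $(\bar u,\psi)=\|\bar u\|f=0$, and multiples of $\bar u(x)$ do not contribute to $Q_0$. Hence

$$2\langle\tilde v^R,\psi\rangle-Q_0(\tilde v^R)\ge\frac1\mu\int_N\|\bar u\|\big(\|\psi\|^2-\|\psi-\psi^R\|^2\big)\,dx.$$

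*Step 7: Conclusion.* The direction $\tilde h:=\chi_nv^\delta+\tilde v^R+\theta e_\Gamma$ belongs to $\mathcal K$. Its first two summands live on disjoint sets, so

$$Q_Z(\tilde h)\le Q_0(\chi_nv^\delta)+Q_0(\tilde v^R)+Q_\Gamma(\theta).$$

Adding the estimates of Steps 3–6, we arrive at

$$2\langle h,\psi_n\rangle-E\le q(\psi)+\varepsilon_n+\varepsilon'_n(\delta)+C\|\psi-\psi^R\|_{L^2(\Omega_T)}^2.$$

Let $R\to\infty$, then $\delta\to0$, and then $n\to\infty$. ∎

**Theorem 3.6.** *If $S$ is thick, then $G''(\bar u,\bar p;\cdot)=\overline Q$. Moreover, $G$ is strongly twice epi-differentiable in $X$ at $\bar u$ for $\bar p$: for all $h\in X$ and $\tau_k\searrow0$, there are $v_k\to h$ in $X$ with $2\tau_k^{-2}D(\bar u+\tau_kv_k)\to\overline Q(h)$.*

*Proof.* Lemma 3.5 with $Z=S$ gives the lower bound. If $\overline Q(h)=\infty$, take $v_k=h$. Otherwise choose $h^l\to h$ with $Q(h^l)\to\overline Q(h)$, apply Lemma 3.2 to each $h^l$, and select a diagonal sequence. ∎

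## 4 A time-averaged Legendre–Clebsch condition

We define

$$\kappa(x):=\int_0^Tc(x,t)\,e(x,t)^2\,dt,\qquad\kappa_N:=\min_N\kappa,$$

with $\kappa_N:=\infty$ if $N=\emptyset$. By dominated convergence, $\kappa$ is continuous in $\Omega$.

The first lemma says that, up to a compact operator, the parabolic equation acts on the directions $\omega(x)e(x,t)$ like the elliptic operator $A$. Passing from $\omega$ to $A^{-1}\omega$ plays the role of Goh's transformation [11].

**Lemma 4.1.** *Let $B\subset O$ be compact, $\omega_k\in L^2(B)$ and $\omega_ke\rightharpoonup h$ in $X$. Put $h_k:=\omega_ke-h$, and let $\kappa_0\in\mathbb R$. If $\kappa\ge\kappa_0$ on $B$, then*

$$\liminf_{k\to\infty}\big[F''(\bar u)h_k^2-\kappa_0\|h_k\|_X^2\big]\ge0.$$

*If $\kappa\le\kappa_0$ on $B$, then the limit superior of the same expression is at most zero.*

*Proof.* It suffices to prove the claims along a subsequence of any given subsequence. Let $\zeta_k:=A^{-1}\omega_k\in H^2(\Omega)\cap H_0^1(\Omega)$. For $f$ in this space, (2.2) and $\|e\|=1$ on $B$ give

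$$\int_\Omega\zeta_k\,Af\,dx=\int_\Omega\omega_kf\,dx=\langle\omega_ke,fe\rangle\le C\|\omega_ke\|_X\|Af\|_{L^2(\Omega)}.$$

Thus $(\zeta_k)$ is bounded in $L^2(\Omega)$, and we may assume $\zeta_k\rightharpoonup\zeta$. Since $A\zeta_k=0$ in $\Omega\setminus B$, Caccioppoli's inequality and Rellich's theorem yield

$$\zeta_k\to\zeta\quad\text{in }L^2_{\rm loc}(\Omega\setminus B). \tag{4.1}$$

Let $\psi\in W$. We apply the product rule, insert $A\psi=\mathcal L^*\psi+\partial_t\psi-\bar a\psi$, and integrate by parts in time. This gives $A(\psi,e)=(\mathcal L^*\psi,e)+\mathcal R\psi$ with

$$\mathcal R\psi:=-\psi(\cdot,0)\,e(\cdot,0)+(\psi,Ae-\partial_te-\bar ae)-2\sum_{i,l}M_{il}\,(\partial_i\psi,\partial_le).$$

The operator $\mathcal R\colon W\to L^2(\Omega)$ is compact. For the first term, the trace $\psi\mapsto\psi(\cdot,0)$ is bounded into $H_0^1(\Omega)$ and $e$ is bounded. For the second, $W$ embeds compactly into $C(\bar\Omega;H)$ and $Ae-\partial_te-\bar ae\in L^2(\Omega_T)$. For the third, $W$ embeds compactly into $L^2(0,T;H^1(\Omega))$ and $\nabla e$ is bounded. Now

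$$\int_{\Omega_T}z_{\omega_ke}\,\mathcal L^*\psi=\int_\Omega\zeta_k\,A(\psi,e)\,dx=\int_{\Omega_T}\zeta_ke\,\mathcal L^*\psi+\int_\Omega\zeta_k\,\mathcal R\psi\,dx.$$

So $z_{\omega_ke}-\zeta_ke$ is the image of $\zeta_k$ under a fixed compact operator $L^2(\Omega)\to L^2(\Omega_T)$. Subtracting the weak limits, we obtain $z_{h_k}-(\zeta_k-\zeta)e\to0$ in $L^2(\Omega_T)$. Therefore

$$F''(\bar u)h_k^2-\kappa_0\|h_k\|_X^2=\int_\Omega m\,(\zeta_k-\zeta)^2\,dx+o(1),\qquad m(x):=\int_0^T(c-\kappa_0)\,e^2\,dt.$$

The weight $m$ is continuous in $\Omega$, tends to zero at $\partial\Omega$, and equals $\kappa-\kappa_0$ on $B$. If $\kappa\ge\kappa_0$ on $B$, then $\{m\le-\varepsilon\}$ is a compact subset of $\Omega\setminus B$ for each $\varepsilon>0$. By (4.1), the limit inferior is at least $-C\varepsilon$. This proves the first claim, and the second follows in the same way with $-m$. ∎

The next lemma replaces the weak lower semicontinuity of $F''(\bar u)$. It needs no assumption on $N$.

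**Lemma 4.2.** *Let $\tau_k\searrow0$, $v_k\rightharpoonup h$ in $X$ and $D(\bar u+\tau_kv_k)\le C\tau_k^2$. For every real $\kappa_0<\kappa_N$,*

$$\liminf_{k\to\infty}\big[F''(\bar u)v_k^2-\kappa_0\|v_k\|_X^2\big]\ge F''(\bar u)h^2-\kappa_0\|h\|_X^2.$$

*Proof.* Pass to a subsequence that realizes the limit inferior. Choose a compact neighborhood $B\subset O$ of $N$ on which $\kappa\ge\kappa_0$, with $B=\emptyset$ if $N=\emptyset$. Let $\omega_k:=1_B(v_k,e)$. We claim that $v_k-\omega_ke$ is bounded in $L^1(\Omega;H)$.

Take $f\in C(\bar\Omega)$ with $f=0$ near $N$ and $f=1$ outside $B$. On $O\setminus B$ we have

$$2|(v_k,e)|\le2\tau_k^{-2}D_x(\bar u+\tau_kv_k)+\Theta_{\tau_k}^f+\Theta_{\tau_k}^{-f}.$$

By Lemma 3.3, $(v_k,e)$ is bounded in $L^1(\{|\sigma|<\delta\}\setminus B)$ for some $\delta\in(0,\mu/2)$. Lemma 3.1(a) bounds $v_k^\perp$ on $O$, and parts (b) and (c) bound $v_k$ on $\{|\sigma|\ge\delta\}$. This proves the claim.

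By (2.1), a subsequence of $v_k-\omega_ke$ converges strongly in $X$. Lemma 4.1 then gives

$$\liminf_k\big[F''(\bar u)(v_k-h)^2-\kappa_0\|v_k-h\|_X^2\big]\ge0.$$

Expanding the quadratic forms and using $v_k\rightharpoonup h$ completes the proof. ∎

Conversely, coercivity gives a lower bound for $\kappa$.

**Lemma 4.3.** *Let $Z\subset O$ be measurable, and let $x\in O$ satisfy $|Z\cap B_\rho(x)|>0$ for all $\rho>0$. Then $\kappa(x)\ge\gamma_Z$. In particular, $\kappa_N\ge\gamma_Z$ if $Z$ is thick.*

*Proof.* Let $B\subset O$ be a closed ball around $x$. The functional $Q_Z$ vanishes on the infinite-dimensional subspace $\{\omega e\mid\omega\in L^2(Z\cap B)\}$ of $X$. An orthonormal sequence $(h_k)$ in this subspace tends weakly to zero. By Lemma 4.1,

$$\gamma_Z\le\limsup_kF''(\bar u)h_k^2\le\max_B\kappa.$$

Now let $B$ shrink to $x$. ∎

## 5 No-gap second-order conditions

We consider the growth condition

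$$J(u)\ge J(\bar u)+\frac\gamma2\|y_u-\bar y\|_{L^2(\Omega_T)}^2\qquad\forall u\in U_{\rm ad},\ \|u-\bar u\|_{L^2(\Omega_T)}\le\varepsilon, \tag{5.1}$$

and its variant

$$J(u)\ge J(\bar u)+\frac\gamma2\|y_u-\bar y\|_{L^2(\Omega_T)}^2+\varepsilon D(u)\qquad\forall u\in U_{\rm ad},\ \|y_u-\bar y\|_{L^2(\Omega_T)}\le\varepsilon. \tag{5.2}$$

By Lemma 2.2, (5.2) implies (5.1), with the same $\gamma$ and a possibly smaller $\varepsilon$. The first two theorems hold at every stationary point.

**Theorem 5.1 (Second-Order Necessary Conditions).** *Let (5.1) hold with $\gamma\ge0$ and $\varepsilon>0$. Then*

$$F''(\bar u)h^2+Q(h)\ge\gamma\|z_h\|_{L^2(\Omega_T)}^2\qquad\forall h\in\mathcal K, \tag{5.3}$$

*and $\kappa\ge\gamma$ a.e. on $S$. In particular, every local minimizer of (P) satisfies (1.1).*

*Proof.* Let $Q(h)<\infty$, and insert the controls $u_k$ of Lemma 3.2 into (5.1). Dividing by $\tau_k^2/2$ and using Lemma 2.2 gives (5.3) in the limit. Thus $\bar\gamma\ge\gamma$. Lemma 4.3 with $Z=S$ yields $\kappa\ge\gamma$ at all density points of $S$. Finally, $\bar u=\|\bar u\|e$ on $S$. ∎

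Consequently, if $\bar u$ is a local minimizer, then for almost every $x$ with $\kappa(x)<0$ the function $\bar u(x,\cdot)$ either vanishes or reaches one of the bounds $\alpha,\beta$.

**Theorem 5.2 (Second-Order Sufficient Condition).** *Let $Z$ be thick, for instance an arbitrarily small neighborhood of $N$, and assume $\gamma_Z>0$. Then, for every $\gamma\in(0,\gamma_Z)$, there is $\varepsilon>0$ such that (5.2) holds.*

*Proof.* Suppose that, for each $k\ge2$, a control $u_k\in U_{\rm ad}$ violates (5.2) with $\varepsilon=1/k$. By Lemma 2.2, $\tau_k:=\|u_k-\bar u\|_X$ is a positive null sequence. The directions $v_k:=(u_k-\bar u)/\tau_k$ have norm one in $X$ and satisfy

$$F''(\bar u)v_k^2+\Big(1-\frac1k\Big)\frac2{\tau_k^2}D(u_k)\le\gamma+o(1).$$

Hence $D(u_k)\le C\tau_k^2$. Along a subsequence, $v_k\rightharpoonup h$ in $X$ with $\|h\|_X\le1$. Lemmas 3.5 and 4.2 give

$$F''(\bar u)h^2+\overline Q_Z(h)+\kappa_0\big(1-\|h\|_X^2\big)\le\gamma\qquad\forall\kappa_0<\kappa_N. \tag{5.4}$$

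By Lemma 4.3, we may take $\kappa_0\in(\gamma,\gamma_Z)$. By (2.5), the left-hand side of (5.4) is then at least $\kappa_0$, a contradiction. ∎

If the singular set itself is thick, the two conditions meet.

**Theorem 5.3 (No-Gap Second-Order Optimality Condition).** *Assume that $S$ is thick. Then the following statements are equivalent.*

1. *The growth condition (5.1) holds for some $\gamma,\varepsilon>0$.*
2. *The growth condition (5.2) holds for some $\gamma,\varepsilon>0$.*
3. *The coercivity condition (5.3) holds for some $\gamma>0$.*
4. *We have $\kappa>0$ on $N$, and $F''(\bar u)h^2+G''(\bar u,\bar p;h)>0$ for all $h\in X\setminus\{0\}$.*

*In this case, the supremum of the admissible constants $\gamma$ equals $\bar\gamma$ in each of 1, 2 and 3.*

*Proof.* We have already noted 2 ⇒ 1, and 1 ⇒ 3 is Theorem 5.1. Both implications preserve $\gamma$. Condition (5.3) means $\gamma\le\bar\gamma$. Theorem 5.2 with $Z=S$ therefore proves 3 ⇒ 2 and the statement about the constants.

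By Theorem 3.6, $G''(\bar u,\bar p;\cdot)=\overline Q$. Thus 3 ⇒ 4 follows from Lemma 4.3 and (2.5).

Finally, assume that 4 holds and 2 fails. We repeat the proof of Theorem 5.2 with controls that violate (5.2) for $\gamma=\varepsilon=1/k$. This leads to (5.4) with $Z=S$ and right-hand side zero. Take $\kappa_0\in(0,\kappa_N)$. Since $\|h\|_X\le1$, the left-hand side of (5.4) is positive both for $h\ne0$ and for $h=0$, a contradiction. ∎

We compare this with the abstract no-gap theorem of [3, Section 2.3]. There, quadratic growth is equivalent to the positivity of $F''+G''$ together with a non-degeneracy condition on weakly null sequences, provided that $F''$ is weakly lower semicontinuous. In statement 4, the scalar inequality $\kappa>0$ on $N$ takes the place of both the non-degeneracy condition and the semicontinuity. In contrast to the conditions of [4–7], no extended cone appears, and in contrast to [9, 16], the switching set may have positive measure.

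The term $D(u)$ in (5.2) also gives information on the control. By Lemma 3.1(a), it dominates $\int_O\|(u-\bar u)^\perp\|^2dx$. So the growth is quadratic in $L^2$ for every component of the control on $O$ except the scalar amplitude $(u,e)$.

For the examples, let $a=0$ and $y_0=0$. Choose $r\in C_c^\infty(\Omega)$ with $r\ge0$, and $\eta\in C^\infty([0,T])$ with $\|\eta\|=1$ and $\eta(T)=0$. Let $\bar p:=r\eta$, and choose $\bar u(x)\in\partial g^*(\bar p(x))$. For any $c\in C(\overline{\Omega_T})$, the integrand

$$L(\cdot,y):=-(\mathcal L^*\bar p)\,(y-\bar y)+\tfrac12c\,(y-\bar y)^2$$

satisfies Assumption 2.1 and produces the prescribed $\bar p$ and $c$. The objects $X$, $D$, $\mathcal K$ and $Q$ do not depend on $c$.

**Example 5.4 (The pointwise Legendre–Clebsch condition is not necessary).** Let $B\subset\Omega$ be a closed ball. Choose $r=\mu$ on $B$, and $r=\mu+\exp(-1/s)\sin(1/s)$ for small $s=\operatorname{dist}(x,B)>0$, with all other zeros of $r-\mu$ regular. Let $\bar u=\frac12\ell(\eta)\eta$ on $B$. Then $N=B$, the set $S$ is thick, and $\Gamma$ contains infinitely many spheres that accumulate at $\partial B$.

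Let $\phi_n\colon[0,T]\to[0,1]$ be continuous, equal to one near $T/2$, and decreasing to zero a.e. as $n\to\infty$. We claim that $\bar\gamma\ge1/2$ for $c=1-2\phi_n$ and some $n$.

Otherwise there are $h_n\in\mathcal K$ with $\|h_n\|_X=1$, $Q(h_n)<3/2$ and $\int_{\Omega_T}\phi_nz_{h_n}^2>1/4$. We may assume $h_n\rightharpoonup h$. Lemma 3.2 provides $\tau_n\searrow0$ and $v_n$ with $\|v_n-h_n\|_X\to0$ and $D(\bar u+\tau_nv_n)\le\tau_n^2$. Applying Lemma 4.2 with the coefficient $c=-\phi_m$, we obtain

$$\frac14\le\limsup_{n\to\infty}\int_{\Omega_T}\phi_mz_{h_n}^2\le\int_{\Omega_T}\phi_mz_h^2+\int_0^T\phi_m\eta^2\,dt .$$

This is false for large $m$, which proves the claim.

By Theorem 5.3, quadratic growth holds, although $c=-1$ on $\Omega\times I$ for an open interval $I$. For $0\ne z\in C_c^\infty(\operatorname{int}B\times I)$, the direction $v=\mathcal Lz$ belongs to $C_{\bar u}$ and satisfies $F''(\bar u)v^2<0$. Hence no positivity condition on $F''(\bar u)$ alone, on a cone containing $C_{\bar u}$, can detect this minimizer.

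**Example 5.5 (Thickness cannot be omitted).** Let $\Omega=(-1,1)$ and $c=-1$. Choose $r(x)=\mu-x^2$ near $0$, and $r<\mu$ for $x\ne0$. Then $\bar u=0$ a.e., $N=\{0\}$, $|S|=0$ and $\mathcal K=\{0\}$, so (5.3) holds for every $\gamma$.

The controls $u_\rho:=1_{(-\rho,\rho)}\ell(\eta)\eta$ satisfy $D(u_\rho)\le C\rho^3$. On the other hand, $u_\rho/(2\rho)$ converges in $X$ to the nonzero point source $\psi\mapsto\ell(\eta)\,(\eta,\psi(0,\cdot))$. Therefore

$$J(u_\rho)-J(0)=D(u_\rho)-\tfrac12\|u_\rho\|_X^2<0$$

for small $\rho$, and $\bar u$ is not a local minimizer.

At stationary points like the one in Example 5.5, Theorems 5.1 and 5.2 both apply, but a gap remains between them. We have not determined the second subderivative in that case. We have also not treated the functional $\|u\|_{L^2(0,T;L^1(\Omega))}$ of [3, 5], whose singular sets are subsets of space-time.

## References

1. D. R. Adams and L. I. Hedberg, *Function Spaces and Potential Theory*, Springer, 1996.
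2. M. S. Aronna, J. F. Bonnans, A. V. Dmitruk, and P. A. Lotito, Quadratic order conditions for bang-singular extremals, *Numer. Algebra Control Optim.* 2 (2012); arXiv:1107.0161.
3. N. Borchard and G. Wachsmuth, Second-order conditions for spatio-temporally sparse optimal control via second subderivatives, *J. Nonsmooth Anal. Optim.* 5 (2024), 12604.
4. E. Casas, Second order analysis for bang-bang control problems of PDEs, *SIAM J. Control Optim.* 50 (2012).
5. E. Casas, R. Herzog, and G. Wachsmuth, Analysis of spatio-temporally sparse optimal control problems of semilinear parabolic equations, *ESAIM Control Optim. Calc. Var.* 23 (2017), 263–295.
6. E. Casas and N. Jork, Second-order conditions for infinite-horizon semilinear parabolic control problems without Tikhonov regularization, arXiv:2603.18745, 2026.
7. E. Casas and M. Mateos, Critical cones for sufficient second order conditions in PDE constrained optimization, *SIAM J. Optim.* 30 (2020); arXiv:1905.05422.
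8. E. Casas, D. Wachsmuth, and G. Wachsmuth, Sufficient second-order conditions for bang-bang control problems, *SIAM J. Control Optim.* 55 (2017).
9. C. Christof and G. Wachsmuth, No-gap second-order conditions via a directional curvature functional, *SIAM J. Optim.* 28 (2018); arXiv:1707.07579.
10. F. Fuica and N. Jork, On quantitative sufficient second-order optimality conditions for elliptic optimal control problems, arXiv:2608.14525, 2026.
11. B. S. Goh, Necessary conditions for singular extremals involving multiple control variables, *SIAM J. Control* 4 (1966).
12. R. Herzog, G. Stadler, and G. Wachsmuth, Directional sparsity in optimal control of partial differential equations, *SIAM J. Control Optim.* 50 (2012).
13. H. J. Kelley, A second variation test for singular extremals, *AIAA J.* 2 (1964).
14. O. A. Ladyženskaja, V. A. Solonnikov, and N. N. Ural'ceva, *Linear and Quasi-linear Equations of Parabolic Type*, American Mathematical Society, 1968.
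15. I. Mazari-Fouquer and G. Nadin, Localising optimality conditions for the linear optimal control of semilinear equations via concentration results for oscillating solutions of linear parabolic equations, preprint, 2022.
16. D. Wachsmuth and G. Wachsmuth, Second-order conditions for non-uniformly convex integrands: quadratic growth in $L^1$, *J. Nonsmooth Anal. Optim.* 3 (2022).
17. Wachsmuth, Second-order conditions for bang-bang control of elliptic equations in arbitrary dimensions, as cited in [10].
18. G. Wachsmuth and D. Walter, No-gap second-order conditions for minimization problems in spaces of measures, arXiv:2403.12001, 2024.
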